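# The Worst Local Minima of Generalized Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized neural collapse describes normalized features and classifiers when the number of classes $K$ far exceeds the feature dimension $d$. Its theory concerns global minimizers, for which a dimension logarithmic in $K$ already gives a constant margin. This paper determines how much of that guarantee extends to local minimizers that exhibit variability collapse and self-duality. We show that every such minimizer has margin at least of order $(d/K)^2$, and that this bound is essentially attained. For every $\varepsilon>0$, $d\ge6$ and $K\ge C_\varepsilon d^{1+\varepsilon}$, we construct one with margin at most $(C_\varepsilon d^{1+\varepsilon}/K)^2$, and it persists under the cross-entropy loss at small temperature. A constant margin at all local minimizers therefore requires a dimension nearly linear in $K$. The examples are jammed spherical codes shaped like thin rings, with cross-sections built from Reed–Solomon codes.

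## 1 Introduction

Papyan et al. (2020) observed that the last layer of a trained classifier settles into a regular simplex, a phenomenon called *neural collapse*. This is only possible when $K\le d+1$. For larger $K$, Jiang et al. (2023) proposed *generalized neural collapse* (GNC), which has three parts.

- **Variability collapse (GNC₁):** the features of each class coincide.
- **Softmax Codes (GNC₂):** the classifier has the largest possible one-vs-rest margin.
- **Self-duality (GNC₃):** each classifier weight equals the feature of its class.

They proved GNC₂ for global minimizers of the unconstrained features model at vanishing temperature, and GNC₁ and GNC₃ under further conditions. They also showed that the optimal margin is at least of order $K^{-2/(d-1)}$, which supports a feature dimension logarithmic in $K$.

Training uses local descent, so it matters whether these conclusions hold, at least approximately, at local minimizers. We show that they do not, and we find the size of the failure.

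**Contributions.**

- **A lower bound.** Every local minimizer satisfying GNC₁ and GNC₃ has margin at least $((d+1)/3K)^2$.
- **A matching construction.** There are such minimizers with margin $O_\varepsilon((d^{1+\varepsilon}/K)^2)$. In each fixed dimension $d\ge6$, the worst margin thus has exact order $K^{-2}$, the order of the optimum in the plane.
- **Consequences for the feature dimension.** Already for $K=d^{1+\varepsilon}$, the optimal margin tends to $1$ while the worst local margin tends to $0$.

**Related work.** Zhu et al. (2021) and Yaras et al. (2022) give conditions under which every local minimizer is global, all of which require a dimension above $K$. Alcala et al. (2026) characterize the global minimizers for $d+2\le K\le2d$. Garrod et al. (2026) relate Softmax Codes to the implicit bias of depth.

The closest work concerns jammed spherical codes. Cohn et al. (2011) developed the theory we use and proved that many kissing configurations are jammed. Ma et al. (2026) construct large jammed families with maximal inner product $1/4$, $1/3$ or $1/2$. As we do, they use polynomial interpolation, and contacts that force rigid pieces to rotate together. All these codes have margin at least $1/2$, within a factor of two of optimal.

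The idea of making a sparse packing from thin bridges goes back to Böröczky (1964) and Kahle (2012), whose packings resist moves of one disk at a time. Dennis and Corwin (2022) used it for collectively stable Euclidean packings. Our rings generalize the classical antiprism. We know of no earlier determination of the worst locally optimal margin in terms of $d$ and $K$.

## 2 Local Minimizers for a Large Number of Classes

### 2.1 Basic Concepts

The variables are unit vectors in $\mathbb R^d$: weights $W=(w_k)_{k\in[K]}$ and features $H=(h_{k,i})_{k\in[K],i\in[n]}$, with any $n\ge1$. The cross-entropy (CE) loss and its zero-temperature limit, the HardMax loss, are

$$\mathcal L_\tau=\frac1{nK}\sum_{k,i}\log\Big(1+\sum_{j\ne k}e^{\langle w_j-w_k,h_{k,i}\rangle/\tau}\Big),\qquad \mathcal L_{\rm HM}=\max_{k,i}\max_{j\ne k}\langle w_j-w_k,h_{k,i}\rangle .$$

The *margin* of $W$ is

$$\rho(W)=\min_k\operatorname{dist}\big(w_k,\operatorname{conv}\{w_j:j\ne k\}\big).$$

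Its maximum is $\rho^\star(d,K)$, and its maximizers are the Softmax Codes.

### 2.2 Collapsed Local Minimizers

**Definition 2.1.** A pair $(W,H)$ is *collapsed* if $h_{k,i}=w_k$ for all $k,i$. We write $\rho_{\rm loc}(d,K)$ for the infimum of $\rho(W)$ over the collapsed local minimizers of $\mathcal L_{\rm HM}$.

Local minimality refers to all perturbations of $(W,H)$, collapsed or not. A collapsed pair satisfies GNC₁ and GNC₃ exactly, so $\rho_{\rm loc}$ measures how far GNC₂ alone can fail.

## 3 Theoretical Analysis of Local Minimizers

Section 3.1 reduces the construction of local minimizers to a packing problem. Section 3.2 gives the main result, and Section 3.3 applies it to the choice of $d$. The proofs are in Appendix B.

### 3.1 Preparation: Jammed Codes

A *code* is a finite subset of a sphere centered at the origin. A *contact* of a finite set is a pair at minimum distance. A code is *jammed* if every nearby code on the same sphere, with at least the same minimum distance, is an orthogonal image of it.

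**Lemma 3.1 (From jamming to local minimizers).** *Let $X\subset\mathbb S^{d-1}$ be jammed, with minimum distance $\sqrt{2\rho_0}$ and a contact at every point. Let $W\supseteq X$ be a $K$-point code with the same minimum distance.*

1. *The collapsed pair of $W$ is a local minimizer of $\mathcal L_{\rm HM}$, and $\rho(W)=\rho_0$. If $W=X$, the minimizer is strict up to orthogonal maps.*
2. *For all small $\tau$, the loss $\mathcal L_\tau$ has a local minimizer $(W_\tau,H_\tau)$, and $\rho(W_\tau)\to\rho_0$ as $\tau\to0$.*

### 3.2 Main Result: the Worst Local Margin

**Theorem 3.2.** *For $d\ge2$ and $K\ge d+1$,*

$$\rho_{\rm loc}(d,K)\ge\Big(\frac{d+1}{3K}\Big)^2 .$$

*For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $d\ge6$ and $K\ge C_\varepsilon d^{1+\varepsilon}$,*

$$\rho_{\rm loc}(d,K)\le\Big(\frac{C_\varepsilon d^{1+\varepsilon}}{K}\Big)^2 .$$

*For each such $(d,K)$ and all small $\tau$, some local minimizer of $\mathcal L_\tau$ obeys the same upper bound.*

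The lower bound holds because a locally optimal code must reach a quarter of the way around the sphere through points with at least $d$ contacts each. The upper bound comes from a jammed ring that is barely thicker than this allows.

**Layers and rings.** Let $Y,Y'\subset\mathbb R^D$ be finite sets, each affinely spanning $\mathbb R^D$. Throughout, $\Omega$ denotes a skew-symmetric matrix.

- $Y$ is *rigid* if every $v:Y\to\mathbb R^D$ with $\langle v(y)-v(y'),y-y'\rangle=0$ on all contacts has the form $v(y)=\Omega y+b$.
- A set $E\subseteq Y\times Y'$ *locks* $Y$ and $Y'$ if, whenever $\langle\Omega y,y'\rangle+\alpha(y)+\beta(y')=0$ on $E$, the matrix $\Omega$ is zero and the functions $\alpha,\beta$ are constant.

**Definition 3.3 (Layer system).** Let $q$ be even, and let $\delta\in(0,1)$ satisfy $2\le\delta q^2\le4$. A *layer system* of radius $r$ consists of affinely spanning sets $Y_j\subset r\mathbb S^{D-1}$, $j\in\mathbb Z/q$, with the following properties.

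- **(a)** Each layer has minimum distance $1$. Points of different layers have squared distance at least $1-\delta$. Pairs in consecutive layers that attain this value are called *links*.
- **(b)** Each layer is rigid, and consecutive layers are locked by their links.
- **(c)** The contacts within layers and the links carry positive weights $\omega$. At every $y\in Y_j$, the links to $Y_{j+1}$ have total weight $1$, as do those to $Y_{j-1}$, and
$$\sum_{\text{contacts }yy'}\omega_{yy'}(y-y')=\sum_{\text{links }yy'}\omega_{yy'}(y+y').\tag{1}$$

The right side of (1) runs over both neighboring layers, so for $q=2$ each link appears twice. The *size* of the system is $M=\sum_j|Y_j|$.

Repeating the layers $N$ times around a great circle gives a jammed code, however large $N$ is.

**Theorem 3.4 (Rings).** *Suppose $\mathbb R^{d-3}$ contains a layer system of size $M$ and radius $r$. For every $N\ge3$ there is a jammed code in $\mathbb S^{d-1}$ with $MN$ points and margin $\rho_0\le2\pi^2/N^2$. It lies within distance $(r+\frac12)\sqrt{2\rho_0}$ of a two-dimensional subspace. Moreover,*

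$$\rho_{\rm loc}(d,K)\le(5M/K)^2\qquad\text{for all }K\ge14(r+1)M .$$

**Theorem 3.5 (Small layer systems).** *The space $\mathbb R^D$ contains a layer system in each of the following cases.*

1. *$D\ge3$: size $2^D$ and radius $\sqrt{D/8}$.*
2. *$D=256$: size $3072$ and radius $1/\sqrt2$.*
3. *$D$ sufficiently large in terms of $\varepsilon>0$: size at most $2^{41}(D+3)^{1+\varepsilon}$ and radius at most $1$.*

### 3.3 Insights for Choosing the Feature Dimension

Two random unit vectors have inner product at least $a>0$ with probability at most $e^{-da^2/2}$. A union bound gives $\rho^\star(d,K)\ge1-2\sqrt{(\log K)/d}$. Hence $d=O(\log K)$ achieves any fixed target margin $\rho<1$ at the global optimum.

To achieve the target at every collapsed local minimizer, Theorem 3.2 shows that $d\ge3K\sqrt\rho$ is sufficient. For $d\ge6$, it also shows that $d\ge(K\sqrt\rho/C_\varepsilon)^{1/(1+\varepsilon)}$ is necessary.

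The gap appears at realistic sizes. Case 2 of Theorem 3.5 with $N=10$ has $d=259$ and $K=30{,}720$. By (3) below, it gives a local minimizer with margin less than $0.161$. Sixty mutually unbiased bases of $\mathbb R^{256}$, taken with both signs, show that $\rho^\star\ge15/16$ for the same $d$ and $K$.

## 4 Conclusion

The margin guarantees of GNC depend on global optimality. At local minimizers that satisfy the other two collapse properties exactly, the worst margin is $(d/K)^2$ up to a factor $O_\varepsilon(d^\varepsilon)$. We do not know whether this factor can be made constant, or whether the lower bound extends to minimizers that are not collapsed. We have not quantified the temperature in Lemma 3.1, and we make no claim about how often random initialization reaches these minimizers.

# Appendix

## A Organization and Basic Tools

This section states the published results we use. Appendix B then proves the statements of Section 3. A polynomial in $\mathbb F_Q[t]$ is *split* if it is a nonzero constant times a product of distinct monic linear factors.

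**Lemma A.1** (Jiang et al., 2023, Lemma C.4). *If the unit vectors $w_j$ are distinct, then*
$$\max_{\|h\|=1}\min_{j\ne k}\langle w_k-w_j,h\rangle=\operatorname{dist}(w_k,\operatorname{conv}\{w_j:j\ne k\}).$$

**Theorem A.2** (Connelly, Roth and Whiteley; see Cohn et al., 2011, Theorem 2.2). *A code $X$ is jammed if every $u:X\to\mathbb R^d$ with $u(x)\perp x$, and with $\langle u(x)-u(x'),x-x'\rangle\ge0$ on all contacts, has the form $u(x)=\Omega x$.*

**Theorem A.3** (Weil's bound; see Rhin, 1972). *Fix a monic $U\in\mathbb F_Q[t]$ and $\nu\ge0$. Identify monic polynomials coprime to $U$ that agree modulo $U$ and in the $\nu$ coefficients after the leading one. The classes form a multiplicative abelian group $\Gamma(U,\nu)$ of order at most $Q^{\deg U+\nu}$. Each nontrivial character $\chi$ of this group satisfies*
$$\Big|\sum_{a:\,U(a)\ne0}\chi(t-a)\Big|\le(\deg U+\nu)\sqrt Q.$$

**Theorem A.4** (Bank et al., 2015, Propositions 3.1 and 3.6). *Let $f,U\in\mathbb F_Q[t]$ be coprime, with $e=\deg f>\deg U+3$. Then $f+Uv$ is split for $Q^4/e!+O_e(Q^{7/2})$ of the polynomials $v$ of degree at most $3$. This holds in every characteristic.*

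We also use two elementary facts about affinely spanning sets $Y,Y'$. A field with $\langle v(y)-v(y'),y-y'\rangle=0$ for *all* pairs in $Y$ has the form $\Omega y+b$. The full set $Y\times Y'$ locks $Y$ and $Y'$, as one sees by taking differences in both variables.

## B Theoretical Proofs

### B.1 Proof of Lemma 3.1

We first record that a local minimizer of $\mathcal L_{\rm HM}$ with negative loss satisfies

$$\rho(W)=-\mathcal L_{\rm HM}(W,H).\tag{2}$$

Lemma A.1 gives "$\ge$". If the inequality were strict, move each feature slightly along the segment toward the maximizer in Lemma A.1. By concavity, every $\min_{j\ne k}\langle w_k-w_j,h_{k,i}\rangle$ then exceeds the old value of $-\mathcal L_{\rm HM}$. Renormalizing does not decrease these positive numbers, which contradicts local minimality.

**Part 1.** Take $W=X$ first, and let $(W',H')$ be a nearby pair with loss at most $-\rho_0$. Choose any feature $h_k'$ from each class, and write

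$$w_k'=c_ku_k+v_k,\qquad h_k'=c_ku_k-v_k,$$

where $\|u_k\|=1$, $c_k=\cos a_k$, $\|v_k\|=\sin a_k$ and $0\le a_k\le\pi/4$. We add the constraints for $(k,j)$ and $(j,k)$, as Jiang et al. do in the simplex case:

$$2\rho_0\le\|c_ku_k-c_ju_j\|^2-\|v_k-v_j\|^2\le2c_kc_j(1-\langle u_k,u_j\rangle).$$

The second inequality uses $|c_k-c_j|\le|\sin a_k-\sin a_j|\le\|v_k-v_j\|$.

Thus $(u_k)$ is a code near $X$ with at least the same minimum distance, so it is an orthogonal image of $X$. Applying the display to a contact at $k$ gives $c_k=1$. Hence $(W',H')$ is an orthogonal image of the collapsed pair.

Adding classes cannot lower the loss, so the case $W\supseteq X$ follows. Equation (2) gives the margin.

**Part 2.** Let $\mathcal O$ be the orbit of the collapsed pair of $X$. Choose a compact neighborhood of $\mathcal O$ on which the HardMax loss of these classes exceeds $-\rho_0$ off $\mathcal O$. Minimize $\mathcal L_\tau$ with these classes confined to the neighborhood and all other classes free. At a minimizer,

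$$\tfrac1{nK}\log(1+e^{\mathcal L_{\rm HM}/\tau})\le\mathcal L_\tau\le Ke^{-\rho_0/\tau}.$$

So $\mathcal L_{\rm HM}\to-\rho_0$, and the confined classes converge to $\mathcal O$. For small $\tau$ the minimizer is therefore interior, and hence a local minimizer. Its margin lies between $-\mathcal L_{\rm HM}$ and the margin of the confined classes. Both tend to $\rho_0$. ∎

### B.2 Proof of Theorem 3.2

**Lower bound.** Restricting to collapsed pairs shows that $W$ locally maximizes its minimum angle $\theta$. In particular $\theta>0$, and (2) gives $\rho(W)=1-\cos\theta$. We may assume $\theta<\pi/2$.

Repeatedly delete from the contact graph a vertex of degree at most $d-1$. Suppose that every remaining component, if there is any, lies in an open hemisphere. We break all contacts by arbitrarily small moves, each small enough to create no new contact.

First move the deleted vertices, in order of deletion. At its turn, $x$ has at most $d-1$ contacts $y$. Choose a unit $v\perp x$ with $\langle v,y\rangle\le0$ for all of them, by making it orthogonal to all but one and choosing its sign. Replacing $x$ by $x\cos\eta+v\sin\eta$ breaks these contacts.

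Next, for a component inside $\{\langle e,\cdot\rangle>0\}$, replace each $x$ by the normalization of $x-\eta e$. The inner product at a contact has derivative $-(1-\cos\theta)\langle e,x+y\rangle<0$. All contacts are now broken, contradicting local optimality.

So some remaining component contains two points at angle at least $\pi/2$. A shortest path between them has at least $\pi/(2\theta)$ edges. The closed neighborhoods of every third vertex on this path are disjoint, and each has at least $d+1$ points. Hence $K\ge(d+1)\pi/(6\theta)$, and

$$\rho(W)=1-\cos\theta\ge\frac{4\theta^2}{\pi^2}\ge\Big(\frac{d+1}{3K}\Big)^2.$$

**Upper bound.** Apply Theorem 3.4 with case 3 of Theorem 3.5 for large $d$, and with case 1 for the finitely many other $d\ge6$. The minimizers in Theorem 3.4 come from Lemma 3.1. Part 2 of that lemma gives the statement for $\mathcal L_\tau$, after enlarging $C_\varepsilon$. ∎

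### B.3 Proof of Theorem 3.4

**The code.** Put $\psi=\pi/(qN)$ and $R=1/(2\sin q\psi)$. Define $c>0$ by $4c^2=\delta-4R^2\sin^2\psi$. This is possible because $4R^2\sin^2\psi<1.5/q^2$ for $N\ge3$. Set

$$z_j=\big(R\cos2j\psi,\ R\sin2j\psi,\ (-1)^jc\big),\qquad X=\{(z_j,y):j\in\mathbb Z/qN,\ y\in Y_{j\bmod q}\}.$$

We have $\|z_j-z_{j+1}\|^2=\delta$ and $\|z_j-z_{j+q}\|=1$. For $2\le i<q$, concavity of the sine gives $\|z_j-z_{j+i}\|^2>(i/q)^2\ge\delta$. Larger cyclic gaps give distance greater than $1$.

So $X$ has minimum distance $1$. Its contacts are the contacts within layers, the links, and the *long edges* joining $(z_j,y)$ to $(z_{j+q},y)$. After scaling to the unit sphere, half the squared minimum distance is

$$\rho_0=\frac1{2(R^2+c^2+r^2)}\le\frac{2\pi^2}{N^2}.\tag{3}$$

The distance to the plane of the first two coordinates is as claimed, since $c\le1/2$. It remains to check the hypothesis of Theorem A.2. Let $u$ be a field as in that theorem.

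**Step 1: no contact opens.** Use the weights from (c), and give each long edge the weight $(1+\cos2\psi)/(1-\cos2q\psi)$. We claim that $\sum_{x'}\omega_{xx'}(x-x')=4x$ at every $x\in X$.

- In the last $D$ coordinates, this follows from (1).
- In the third coordinate, only the links contribute, and they have total weight $2$.
- In the first two coordinates, the links contribute the factor $2-2\cos2\psi$ and the long edges contribute $2+2\cos2\psi$.

Hence $\sum\omega_{xx'}\langle u(x)-u(x'),x-x'\rangle=4\sum_x\langle u(x),x\rangle=0$. Every term on the left is nonnegative, so every term vanishes. Equivalently, $\langle u(x),x'\rangle+\langle u(x'),x\rangle=0$ on all contacts.

**Step 2: reduction to two cyclic systems.** Since the layers are rigid, we can write $u(z_j,y)=(a_j(y),\Omega_jy+b_j)$. The equation of a link becomes

$$\langle(\Omega_j-\Omega_{j+1})y,y'\rangle+\big[\langle a_j(y),z_{j+1}\rangle+\langle b_{j+1},y\rangle\big]+\big[\langle a_{j+1}(y'),z_j\rangle+\langle b_j,y'\rangle\big]=0 .$$

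By locking, all $\Omega_j$ are equal and both brackets are constant. Subtract a rotation to make $\Omega_j=0$. Together with $u(x)\perp x$, this shows that $\langle a_j(y),z_i\rangle+\langle b_i,y\rangle$ is constant on $Y_j$ for $i=j-1,j,j+1$.

These three vectors $z_i$ form a basis of $\mathbb R^3$, because $c>0$. Define $B_j\in\mathbb R^{3\times D}$ by $B_j^\top z_i=b_i$ for these $i$. Then $a_j(y)=\mu_j-B_jy$ for a constant vector $\mu_j\perp z_j$. Since $Y_j$ affinely spans, the links and long edges give

$$\langle\mu_j,z_{j+i}\rangle+\langle\mu_{j+i},z_j\rangle=0\quad(i=1,q),\tag{4}$$

$$(B_j-B_{j+q})^\top(z_j-z_{j+q})=0.\tag{5}$$

We solve both systems in Fourier modes $e^{2\mathrm ij\vartheta}$, where $\vartheta\in(-\pi/2,\pi/2]$ is a multiple of $\psi$. Put $T=\tan\psi\tan q\psi$. Note that $\pi/2$ is a multiple of $\psi$, and $q\vartheta$ is a multiple of $q\psi=\pi/N$. So each of the following holds whenever its tangent in $\vartheta$ is finite and nonzero:

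$$\tan\psi\le|\tan\vartheta|\le\cot\psi,\qquad|\tan q\vartheta|\ge\tan q\psi.\tag{6}$$

**Step 3: system (4).** Write

$$\mu_j=\zeta_j(-\sin2j\psi,\cos2j\psi,0)+\eta_j(-c\cos2j\psi,-c\sin2j\psi,(-1)^jR).$$

Then (4) reads

$$(\zeta_j-\zeta_{j+1})\tan\psi=c(\eta_j+\eta_{j+1}),\qquad\zeta_j-\zeta_{j+q}=-c(\eta_j+\eta_{j+q})\tan q\psi .$$

In each mode this is a nonzero $2\times2$ system. It is singular exactly when

$$T\sin\vartheta\cos q\vartheta+\cos\vartheta\sin q\vartheta=0.$$

As $q$ is even, this equation forces both cosines to be nonzero, so $\tan q\vartheta=-T\tan\vartheta$. By (6), either $\vartheta=0$ or $|\tan\vartheta|=\cot\psi$. The solution space thus has dimension at most $3$. It therefore consists of the infinitesimal rotations of $\mathbb R^3$.

**Step 4: system (5).** Fix a coordinate of $\mathbb R^D$. Let $f_j$ be that entry of $b_j$, and let $\nu_j$ be that column of $B_j$. We can write

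$$\langle\nu_j,z_{j+i}\rangle=A_j\cos2i\psi+A_j'\sin2i\psi+A_j''(-1)^i.$$

This equals $f_{j+i}$ for $|i|\le1$, so

$$A_j=\frac{f_{j-1}+2f_j+f_{j+1}}{4\cos^2\psi},\qquad A_j'=\frac{f_{j+1}-f_{j-1}}{2\sin2\psi}.$$

Equation (5) becomes $(A_j+A_{j+q})\tan q\psi=A_j'-A_{j+q}'$. A mode of $f$ solves it exactly when

$$\cos\vartheta\,(T\cos\vartheta\cos q\vartheta-\sin\vartheta\sin q\vartheta)=0 .$$

Thus $\vartheta=\pi/2$, or else $\tan\vartheta\tan q\vartheta=T$, which by (6) forces $\vartheta=\pm\psi$. These three modes span the three coordinate sequences of $z_j$. So $b_j=B^\top z_j$ and $B_j=B$ for a single matrix $B$.

The field $(z,y)\mapsto(-By,B^\top z)$ is an infinitesimal rotation. Hence so is $u$, and $X$ is jammed.

**Arbitrary $K$.** Let $K\ge14(r+1)M$ and $N=\lfloor K/M\rfloor$. With $b=\sqrt{r^2+c^2}$, we have $R\ge N/(2\pi)\ge2b+1$. Take an orthogonal image of $X$ whose central plane is perpendicular to that of $X$. Its points have squared distance at least $2R(R-2b)>1$ from those of $X$.

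Add $K-MN$ of these points to $X$ and apply Lemma 3.1. Since $N\ge13K/(14M)$, equation (3) gives $\rho_0\le(5M/K)^2$. ∎

### B.4 A Rigidity Lemma

**Lemma B.1.** *Let $C$ be a subspace of a finite vector space over $\mathbb F_2$. Let $\Xi$ be a set of characters whose restrictions to $C$ are distinct and nontrivial, and put $p(f)=(\chi(f))_{\chi\in\Xi}$. Let $S\subset C$ consist of the nonzero $g$ minimizing $\|p(g)-p(0)\|$.*

*Suppose that, for every character $\xi$ of $C$, each $F\in\operatorname{span}\{1-\chi:\chi\in\Xi\}$ that vanishes on $S\cap\ker\xi$ also vanishes on $\ker\xi$. Then the image under $p$ of each coset of $C$ is affinely spanning and rigid.*

*Proof.* Spanning follows from the linear independence of characters. Write a field as $v(f)=(\chi(f)a_\chi(f))_\chi$. For $g\in C$,

$$\langle v(f+g)-v(f),\,p(f+g)-p(f)\rangle=\sum_\chi(1-\chi(g))\big(a_\chi(f+g)+a_\chi(f)\big).$$

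Its Fourier coefficient in $f$ at $\xi$ is $(1+\xi(g))\sum_\chi\hat a_\chi(\xi)(1-\chi(g))$. If this vanishes for $g\in S$, the hypothesis makes it vanish for all $g\in C$. The field then preserves all distances to first order. ∎

### B.5 Proof of Theorem 3.5, Cases 1 and 2

**Case 1.** Let $Y_0,Y_1$ be the points of $\{\pm1\}^D/\sqrt8$ with an even and an odd number of minus signs. Property (a) holds with $q=2$ and $\delta=1/2$. Property (c) holds with weight $1/D$ on links and $2/D$ on contacts.

For rigidity, apply Lemma B.1 with $C$ the even subsets of $[D]$ and $S$ the pairs. If $\xi(g)=(-1)^{|g\cap J|}$, each $g\in\ker\xi$ is a disjoint union of pairs lying inside $J$ or inside its complement. The hypothesis follows, since $F$ is additive over disjoint unions.

For locking, let $y^i$ and $y^{ij}$ denote $y$ with the indicated signs flipped. The alternating sum around the four-cycle $y,y^i,y^{ij},y^j$ gives $\langle\Omega(y-y^{ij}),y^i-y^j\rangle=0$, that is, $\Omega_{ij}=0$. The links form a connected graph, so $\alpha$ and $\beta$ are constant.

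**Case 2.** The space $\mathbb R^{256}$ has $129$ mutually unbiased orthonormal bases, meaning that all inner products between different bases are $\pm1/16$ (Calderbank et al., 1997). Take six of them as layers, with both signs and scaled by $1/\sqrt2$. Property (a) holds with $q=6$ and $\delta=1/16$. Property (c) holds with weight $1/D$ on links and $(1+\delta)/(D-1)$ on contacts.

For rigidity, let $T_i$ be the value of $\langle v(y)-v(y'),y-y'\rangle$ on the $i$th antipodal pair. Summing the four contacts between two antipodal pairs gives $T_i+T_j=0$ for all $i\ne j$. Hence every $T_i$ is zero.

For locking, let $(e_i)$ and $(f_j)$ be consecutive bases. Averaging the two links between $\pm e_i$ and $\pm f_j$ gives $\langle\Omega e_i,f_j\rangle=(a_i+b_j)\langle e_i,f_j\rangle$ for some numbers $a_i,b_j$. So $\Omega=\sum a_ie_ie_i^\top+\sum b_jf_jf_j^\top$ is symmetric, and hence zero. Any two orthogonal points of a layer have a common linked neighbor, so the links form a connected graph. ∎

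### B.6 Proof of Theorem 3.5, Case 3

Put $d=D+3$ and fix an integer $s\ge\max(20,41/\varepsilon)$. Let $Q$ be the least power of $2$ with $Q^s\ge d$, and put $m=d-2-Q(Q-1)$. We take $d$ large in terms of $s$, so that $Q^s/2^{s+1}\le m\le Q^s$. Implied constants may depend on $s$.

**The layers.** Write $\mathbb F=\mathbb F_Q$ and $\Delta=Q-39$. Make the following choices:

- a monic irreducible $P\in\mathbb F[t]$ of degree $s$, and a set $I$ of $m$ residues modulo $P$;
- a centered regular simplex $(a_i)_{i\in I}$ in $\mathbb R^{m-1}$ with squared edge length $2s$;
- an even $q\in[\sqrt{2\Delta},2\sqrt\Delta]$, and distinct $c_0,\dots,c_{q-1}\in\mathbb F$.

Let $V$ be the space of polynomials of degree at most $s+40$. Let $\Xi$ consist of its characters $f\mapsto(-1)^{\operatorname{Tr}(\lambda f(x))}$, for $x\in\mathbb F$ and $\lambda\in\mathbb F^\times$. Define

$$y(f)=\big(Q^{-1/2}(\chi(f))_{\chi\in\Xi},\ a_{f\bmod P}\big)\in\mathbb R^D .$$

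The layer $Y_j$ consists of the points $y(f)/\sqrt{2\Delta}$, where $f\in V$ has residue in $I$ and coefficient $c_j$ at $t^{s+40}$. All points have the same norm, which is at most $1$. The size is $qmQ^{40}\le2^{41}d^{1+41/s}$.

**Property (a).** Let $Z(g)$ count the zeros of $g$ in $\mathbb F$. For $g=f-f'\ne0$,

$$\tfrac12\|y(f)-y(f')\|^2=Q+s-\big(Z(g)+s\,\mathbf 1[P\mid g]\big)\ge Q+s-\deg g .$$

Equality holds exactly when $g$ or $g/P$ is split. This gives the inequalities in (a) with $\delta=1/\Delta$. They are attained by Lemma B.2 below.

Put $C=\{Pu:\deg u\le39\}$. Each layer is the image of $m$ cosets of $C$, which we call *fibers*. On a fiber the simplex coordinate is constant, so we also view it as a subset of $\mathbb R^\Xi$.

For a coset $\mathcal D$ of $C$ in $V$, let $S(\mathcal D)$ be the set of $g\in\mathcal D$ of maximal degree such that $g$ or $g/P$ is split. Two points in the same or consecutive layers, with difference $g\in\mathcal D$, form a contact or a link exactly when $g\in S(\mathcal D)$.

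We need three lemmas about split polynomials.

**Lemma B.2.** *Let $f\in\mathcal D$, let $X_0\subset\mathbb F$ have at most $17$ points, and let $\xi$ be a character of $V$. Then some $g\in S(\mathcal D)$ agrees with $f$ on $X_0$ and has $\xi(g)=\xi(f)$.*

*Proof.* If $P$ divides the members of $\mathcal D$, divide them all by $P$. In either case we may assume $\mathcal D=\{f+P_0u:\deg u\le39\}$, where $P_0\in\{1,P\}$ is coprime to $f$.

Write $\xi=(-1)^{\operatorname{Tr}\circ\ell}$ with $\ell$ linear over $\mathbb F$, and put $U_0=\prod_{x\in X_0}(t-x)$. By counting dimensions, choose $U_1\ne0$ of degree at most $4$ such that $U=P_0U_0U_1$ satisfies $\ell(Ut^i)=0$ for $0\le i\le3$.

Add $P_0U_0v$ to $f$, with $v$ uniform of degree at most $39-|X_0|$. This keeps the values on $X_0$, and it keeps $\xi(f)$ with probability at least $1/2$. With probability $1-O(1/Q)$, the new polynomial

- has maximal degree in $\mathcal D$,
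- has no double root in $X_0$, and
- is divisible by no prime factor of $U_1$ that does not divide $U_0$.

So we may assume that $f$ has these three properties. Then $G=\gcd(f,U)$ divides $U_0$, and $\deg f>\deg U+3$.

By Theorem A.4, $(f+Uv)/G$ is split for a positive proportion of the $Q^4$ polynomials $v$ of degree at most $3$. Since $f/G$ and $U/G$ are coprime, it shares a root with $G$ for at most $17Q^3$ of them. Any remaining $v$ gives the required $g=f+Uv$. ∎

For $X\subseteq\mathbb F$, define the *model of degree $e$* to be the following random function on $X$. It vanishes on a uniformly random $e$-subset and takes independent uniform nonzero values elsewhere. Its law is unchanged when the values are multiplied by nonzero constants. Distances between laws are in total variation. The next lemma uses Weil's bound in the manner of Cheng and Wan (2007).

**Lemma B.3.** *Let $U$ be monic, $e\ge\deg U+\nu+4$ and $X=\{x:U(x)\ne0\}$. Let $g$ be a uniform monic split polynomial of degree $e$ with roots in $X$. For distinct $x,x'\in X$, consider the joint law of the class of $g$ in $\Gamma(U,\nu)$ and the pair $(g(x),g(x'))$. It is within*
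$$\eta=O_e(Q^{(\deg U+\nu+4-e)/2})$$
*of the product of the uniform law and the model law.*

*Proof.* Let $\chi$ be a nontrivial character of $\Gamma(U,\nu)$. Its sum over all such $g$ is the $e$th elementary symmetric function of the numbers $\chi(t-a)$, $a\in X$. Their $j$th power sum is $O(Q^{j/2})$, by Theorem A.3 for $j=1$ and trivially for $j\ge2$. Newton's identities give $\mathbb E\chi(g)=O(Q^{-e/2})$. By Parseval and Cauchy–Schwarz, the class of $g$ is within $O(Q^{(\deg U+\nu-e)/2})$ of uniform.

Now condition on which of $x,x'$ are roots. These events have exactly their model probabilities. Divide out the corresponding linear factors and apply the first paragraph, in degree at least $e-2$, to

$$\Gamma(U\cdot(t-x)(t-x'),\nu)\cong\Gamma(U,\nu)\times\mathbb F^\times\times\mathbb F^\times.\qquad∎$$

In particular, the conditional law of $(g(x),g(x'))$ given the class is, on average over the class, within $2\eta$ of the model.

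**Lemma B.4.** *Let $|X|\ge Q-17$. Let $g:X\to\mathbb F$ be random, with all two-point laws within $Q^{-4}$ of the model of degree $39$. For functions $\phi_x:\mathbb F\to\mathbb R$ with $\phi_x(0)=0$,*

$$\mathbb E\Big(\sum_{x\in X}\phi_x(g(x))\Big)^2\ge\frac{\|\phi\|^2}{2Q^2},\qquad\text{where }\|\phi\|^2=\sum_{x,v}\phi_x(v)^2 .$$

*Proof.* Let $\bar\phi_x$ and $\sigma_x^2$ be the mean and variance of $\phi_x$ on $\mathbb F^\times$. In the model, the second moment is

$$\Pr[g(x)\ne0]\sum_x\sigma_x^2+\Pr[g(x)\ne0,\,g(x')=0]\sum_x\bar\phi_x^2+\Pr[g(x)g(x')\ne0]\Big(\sum_x\bar\phi_x\Big)^2 ,$$

where the probabilities refer to any two distinct points. The first two probabilities are at least $1/Q$, so this is at least $\|\phi\|^2/Q^2$. Passing to the actual law changes it by at most $2Q^{-4}(\sum_x\|\phi_x\|_\infty)^2\le2Q^{-3}\|\phi\|^2$. ∎

**Each fiber is rigid.** The values at any four points are independent and uniform on $C$. Hence the characters in $\Xi$ are distinct and nontrivial on $C$, and we may use Lemma B.1.

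Identify $Pu\in C$ with $u$. Suppose that $F(u)=\sum_{x\in\mathbb F}\phi_x(u(x))$, with $\phi_x(0)=0$, vanishes on $S(C)\cap\ker\xi$. Write $\xi=(-1)^{\operatorname{Tr}\circ\ell}$. Choose a monic $U$ of degree at most $17$ with $\ell(Ut^i)=0$ for $0\le i\le16$. Let $X_0$ be its set of roots in $\mathbb F$, and put $X=\mathbb F\setminus X_0$.

Two monic polynomials of degree $39$ in the same class of $\Gamma(U,22-\deg U)$ differ by $Uv$ with $\deg v\le16$. So they have the same value of $\ell$ and the same values on $X_0$.

Lemma B.3 applies with $\eta=O(Q^{-13/2})$. Summing over the fewer than $Q^2$ pairs $x,x'$, we find one class whose split members satisfy the hypothesis of Lemma B.4. Multiply these members by a nonzero scalar chosen to put them in $\ker\xi$.

On the resulting set, $\sum_{x\in X}\phi_x(u(x))$ is constant. Each member has exactly $|X|-39$ nonzero values on $X$, so this constant can be written as $\gamma\sum_{x\in X}\mathbf 1[u(x)\ne0]$. Lemma B.4 now forces $\phi_x=\gamma\mathbf 1_{\mathbb F^\times}$ for every $x\in X$.

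Consequently $\tilde F=F-\gamma(39-Z)$ depends only on the values on $X_0$. It equals $F$ on $S(C)$, so by Lemma B.2 it vanishes on $\ker\xi$. Since $\tilde F(0)=\gamma(Q-39)$, we get $\gamma=0$. Thus $F$ vanishes on $\ker\xi$, as required.

**Pairs of fibers are locked.** Take two distinct fibers, in the same or consecutive layers, with difference coset $\mathcal D$. Put $p(f)=(\chi(f))_{\chi\in\Xi}$, and suppose that

$$\langle\Omega p(f),p(f+g)\rangle+\alpha(f)+\beta(f+g)=0\tag{7}$$

for all $f$ in the first fiber and all $g\in S(\mathcal D)$. Take the Fourier coefficient in $f$ at a character $\xi$ of $C$, extended to $V$. As a function of $g\in\mathcal D$, it is a linear combination of $1$, of $\xi(g)$, and of those $\chi'(g)$ for which $\chi\chi'=\xi$ on $C$ for some $\chi\ne\chi'$ in $\Xi$.

By four-wise independence, these $\chi'$ involve at most two points of $\mathbb F$ in total. Lemma B.2 therefore shows that the coefficient vanishes on all of $\mathcal D$. So (7) holds for all pairs from the two fibers. Hence $\Omega=0$ and $\alpha,\beta$ are constant.

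**Property (b).** Write the points of a layer, up to scale, as $(p,a_i)$. Let $(v,w)$ be a field that preserves its contacts to first order. On fiber $i$ we have $v=\Omega_ip+b_i$, and locking makes all $\Omega_i$ equal.

The $a_i$ are affinely independent, so $b_i=b+Ba_i$ for some $b$ and $B$. Subtracting the rigid motion $(\Omega p+b+Ba,\,-B^\top p)$ makes $v=0$. Locking now shows that $\langle w,a_i-a_j\rangle$ is constant on fiber $i$ for every $j$. Thus $w$ is a constant $w_i$ on that fiber, and $\langle w_i-w_j,a_i-a_j\rangle=0$ for all $i,j$. This is a rigid motion of the simplex, so the layer is rigid.

Next suppose that $\langle\Omega y,y'\rangle+\alpha(y)+\beta(y')=0$ on the links of two consecutive layers. Split $\Omega$ into blocks according to $(p,a)$. Locking of fiber $i$ of the first layer with fiber $j$ of the second gives $\Omega_{11}=0$. It also makes $\langle\Omega_{21}p,a_j\rangle+\alpha(p,a_i)$ constant on fiber $i$.

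Comparing different $j$ gives $\Omega_{21}=0$, and hence $\Omega_{12}=0$. Now $\alpha$ and $\beta$ are constant on fibers, and $\langle\Omega_{22}a_i,a_j\rangle+\alpha_i+\beta_j=0$ for all $i,j$. So $\Omega_{22}=0$ and $\alpha,\beta$ are constant.

**Property (c).** For two distinct fibers with difference coset $\mathcal D$, give each of their contacts or links the weight $w_{\mathcal D}/|S(\mathcal D)|$. Here $w_{\mathcal D}=2/m$ within a layer, and $w_{\mathcal D}=1/m$ between consecutive layers. The links then have the required total weights. In the simplex coordinates, both sides of (1) equal $2a_i$, up to the common scale.

It remains to choose the weights within a fixed fiber. Let the contact with difference $g\in S(C)$ have weight $\omega(g)$. This is well defined because $g=-g$. After division by $\chi(f)$, the $\chi$-coordinate of (1) reads

$$\sum_{g\in S(C)}\omega(g)(1-\chi(g))=\frac2m+\sum_{\mathcal D}w_{\mathcal D}\,\mathbb E_{g\in S(\mathcal D)}\chi(g).\tag{8}$$

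The last sum runs over the other $3m-1$ fibers in this layer and its two neighbors.

We claim that the right side of (8) equals $L+O(Q^{-17})$, where $L\ge1/Q$ does not depend on $\chi$. The two terms with residue zero contribute $O(1/m)=O(Q^{-20})$.

For the other terms, fix one of the three layers. Its sets $S(\mathcal D)$ are distinct residue classes, modulo $P$, of one family of split polynomials. This family has either degree $e=s+39$, or degree $e=s+40$ and a fixed leading coefficient. Lemma B.3 applies with $U=P$, $\nu=0$ and $\eta=O(Q^{-35/2})$, since scaling by a nonzero constant preserves the product law in that lemma.

The mean of $\chi$ in the model is $(e-1)/(Q-1)$. The residue is within $\eta$ of uniform, so the absolute deviations of the conditional means from this value sum to $O(Q^s\eta)$ over all nonzero residues. Since $w_{\mathcal D}=O(Q^{-s})$, the claim follows.

For uniform $g\in S(C)$, we have $\mathbb E(1-\chi(g))=(Q-39)/(Q-1)$ exactly. We therefore try

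$$|S(C)|\,\omega(g)=\frac{Q-1}{Q-39}\,L+\sum_{\chi\in\Xi}\theta_\chi(1-\chi(g)).$$

Then (8) becomes a linear system for $\theta$. Its matrix is $\big(\mathbb E(1-\chi)(1-\chi')\big)_{\chi,\chi'}$, and its right side has norm $O(Q^{-16})$.

By Lemma B.3 with $U=1$ and $\nu=0$, the uniform law on $S(C)$ satisfies the hypothesis of Lemma B.4. Write $\sum_\chi\theta_\chi(1-\chi(g))=\sum_x\phi_x(g(x))$. Parseval gives $\|\phi\|^2\ge Q\|\theta\|^2$, so the least eigenvalue of the matrix is at least $1/(2Q)$.

The system thus has a solution with $\|\theta\|=O(Q^{-15})$. The correction term is then $O(Q^{-14})$ at every $g$, which is smaller than $L$. All weights are positive, and (c) holds. ∎
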